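# The Minimax Cost of Waiting for Accurate Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who allocates scarce preventive resources can wait for better risk predictions, but loses the individuals who fail in the meantime. The optimal policy for this tradeoff depends on the distribution of risk in the population. We determine how much welfare must be lost when this distribution has to be learned from the very cohort being served. We work in the model of Shirali, Procaccia, and Abebe, with $N$ individuals, $T$ time steps, and a budget that can be spent over time. If risk has a bounded second moment, or any bounded higher moment, the minimax regret per individual is $\Theta(1/\ln N+1/\sqrt T)$. The lower bound holds whenever the signal exponent is rational or $T\ge\ln^2N$. If risk itself is bounded, the minimax regret is $\exp(-(1+o(1))\sqrt{2\ln N\ln\ln N})$, up to an additive $O(1/T)$. So even with arbitrarily frequent observations, no policy learns at a polynomial rate. Both rates are attained by treating an individual only once every distribution consistent with the data would have treated her. As a consequence, $\ln^3N$ complete records from an earlier cohort can be worth more than live data on all $N$ individuals.

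## 1 Introduction

Schools, hospitals, and housing agencies use warning signs to decide who receives scarce preventive help. Warnings accumulate over time, so later decisions are better informed. They also come too late for anyone who has already dropped out, fallen ill, or been evicted.

Shirali, Procaccia, and Abebe (2025) formalized this tension and computed the optimal allocation for a planner who knows the distribution of risk. That distribution is the planner's predictor: it turns a history of warnings into a probability of failure, and it forecasts who will need the budget later. Ranking individuals does not require it, but deciding when to act does. A planner facing a new population must therefore wait for the predictor as well as for the warnings. AlHamidi et al. (2026) showed that this is a real obstacle, since a fixed observation window can leave the best allocation date unidentified at every sample size.

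A planner need not fix a window or a date, however. They can spend the budget gradually and keep learning as they do. We ask:

1. *Learning:* How close can such a planner come to one who knows the distribution, and which policy comes closest?
2. *Inequality:* Which features of the population determine the answer?

We answer both questions with matching upper and lower bounds over all adaptive policies. Under a moment bound on risk, the welfare lost per individual is of order $1/\ln N+1/\sqrt T$. The first term is unavoidable even if the planner is told that the distribution is one of two fixed candidates.

If the planner can rule out very high risks altogether, the loss on long horizons falls to $\exp(-(1+o(1))\sqrt{2\ln N\ln\ln N})$, and the constant $2$ is exact. This is smaller than every power of $1/\ln N$ and larger than every power of $1/N$. The aspect of inequality that governs the cost of waiting is thus the upper tail of risk.

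The upper bounds rest on a stability theorem. Acting only when all plausible distributions agree keeps the planner within budget, and it delays help to a group whose size is controlled by the remaining uncertainty. For the lower bounds, we construct populations that look alike early on but differ in how much of the budget should be spent immediately.

These results show that observing more people is a poor substitute for observing them longer. Appendix B discusses related work and the origins of the techniques we use.

## 2 Model and preliminaries

We use the model of Shirali et al. (2025) with fully effective treatments. Appendix A summarizes the notation.

**Population and observations.** There are $N$ individuals and steps $j=1,\dots,T$. Each individual has a hidden failure probability $p$. At each step, every active individual emits an observation $o^j\sim\mathrm{Ber}(1-(1-p)^\gamma)$, where $\gamma>0$ is known. We write $y^j$ for her number of positive observations so far. Between steps, an untreated individual fails with probability $p$ and leaves the active pool. All draws are independent given the failure probabilities. An individual's *record* consists of her observations and her failure step, if any.

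**Allocation.** After seeing the observations of a step, the planner may treat any active individuals, who then leave the pool and are no longer observed. Treating at step $j$ yields utility $1-(1-p)^{T-j}$, the probability of averting a failure. At most $\lfloor bN\rfloor$ individuals can be treated in total, where $b\in(0,1)$. A *policy* may randomize and may use everything observed about everyone so far.

**Inequality.** We measure risk by the *hazard* $\lambda=-T\ln(1-p)$, so that $e^{-\lambda}$ is the probability of surviving $T$ steps. Hazards are drawn independently from a prior $P$. For $\Lambda>0$ and $q\in\{2,3,\dots,\infty\}$, let
$$\mathcal P_q=\{P:\ \|\lambda\|_{L^q(P)}\le\Lambda\}.$$
Thus $\mathcal P_2$ bounds the mean and variance of the hazard, and $\mathcal P_\infty$ bounds the hazard itself. We exclude the point mass at zero, under which nobody fails. Throughout, $a=1+\gamma$, and $c,C$ denote positive constants that depend only on $b,\gamma,\Lambda,q$ and may change from line to line.

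**Regret.** Let $U(\mathsf A,P)$ be the expected total utility of policy $\mathsf A$, divided by $N$. Let $\mathrm{OPT}(P)=\sup_{\mathsf A}U(\mathsf A,P)$. We study the minimax regret
$$\mathcal R_q(N,T)=\inf_{\mathsf A}\sup_{P\in\mathcal P_q}\big[\mathrm{OPT}(P)-U(\mathsf A,P)\big].$$

**One individual in continuous time.** Given $\lambda$, let *signals* $s_1<s_2<\cdots$ form a Poisson process of rate $\gamma\lambda$, with count $Y_t$. Let $\zeta$ be an independent exponential failure time of rate $\lambda$. Put $t_j=(j-1)/T$. Set $o^j=1$ if a signal falls in the period $(t_j,t_{j+1}]$, and let the individual reach step $j$ if $\zeta>t_j$. This reproduces the model exactly. Expected utility is the expected number of treated individuals with $\zeta\le t_T$.

A *rule* is a stopping time $\tau\in[0,1]\cup\{\infty\}$ of one individual's signals and an independent random seed. Define
$$K(\tau)=\Pr(\tau<\zeta),\qquad F(\tau)=\Pr(\zeta\le\tau\wedge1),\qquad S(\tau)=\Pr(\tau=\infty,\ \zeta>1).$$
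These are the probabilities of being treated, failing untreated, and surviving untreated. They sum to one, and we call $K$ the *cost*. Let
$$F_P^*=\inf\{F(\tau):K(\tau)\le b\},\qquad W_P^*=\Pr(\zeta\le1)-F_P^*.$$
Finally, for a prior $P$ and a signed measure $\sigma$, write
$$f_k^P(t)=\int\lambda^ke^{-a\lambda t}\,dP,\qquad L_\sigma(z)=\int e^{-z\lambda}\,d\sigma.$$
We drop the label $P$ when it is clear.

## 3 The cost of waiting

Informally, a live cohort reveals its risk distribution more slowly than the planner needs to use it, and the delay depends on the upper tail of risk.

**Main results.** We begin with populations that satisfy a moment bound.

**Theorem 3.1 (Bounded moments).** *Let $2\le q<\infty$. For all sufficiently large $N$ and $T$,*
$$\mathcal R_q(N,T)\le C\Big(\frac1{\ln N}+\frac1{\sqrt T}\Big).$$
*If $\gamma$ is rational or $T\ge\ln^2N$, then also*
$$\mathcal R_q(N,T)\ge c\Big(\frac1{\ln N}+\frac1{\sqrt T}\Big).$$

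Bounding more moments does not change this rate, but bounding the hazard does.

**Theorem 3.2 (Bounded hazards).** *As $N\to\infty$, uniformly in $T$,*
$$e^{-(1+o(1))\sqrt{2\ln N\ln\ln N}}-\frac CT\ \le\ \mathcal R_\infty(N,T)\ \le\ e^{-(1-o(1))\sqrt{2\ln N\ln\ln N}}+\frac CT.$$

Both theorems hold for every budget fraction $b$ and every scale $\Lambda$.

**Where the second rate comes from.** Let $\ell=\sqrt{\tfrac12\ln N\ln\ln N}$, so that the rate is roughly $e^{-2\ell}$. At time $t=e^{-s}$, about $Nt^m$ individuals have shown $m$ signals. The planner therefore knows about $m=\ln N/s$ moments of the prior. These determine the future up to an error of roughly $m^{-m}\approx e^{-\ell^2/s}$. Keeping this fraction of the population waiting for time $t$ costs $e^{-s-\ell^2/s}$, which is largest at $s=\ell$.

**Comparison with an earlier cohort.** The slow rates disappear once some individuals have been followed to the end of the horizon.

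**Proposition 3.3.** *A planner given $n\ge2$ complete records of other, untreated individuals from the same prior can achieve regret $C\big(\sqrt{\ln n/n}+1/T+1/\sqrt N\big)$ on $\mathcal P_2$.*

With $n=\lceil\ln^3N\rceil$, this is of smaller order than the rate in Theorem 3.1.

## 4 Over-time allocation without the prior

In this section we describe the optimal rule for a known prior, show that it is stable, and turn stability into a policy. Proofs are in Appendix D.

### 4.1 Characterizing the optimal rule

A *deadline rule* has a lottery probability $x$ and deadlines $d_1,d_2,\dots$. The individual draws a uniform lottery number from $[0,1]$. If it is below $x$, then $\tau=0$. Otherwise $\tau$ is the first signal time $s_k$ with $s_k<d_k$, or $\infty$ if there is none.

**Theorem 4.1 (Optimal rule).** *For every $P\in\mathcal P_2$, the value $F_P^*$ is attained by a deadline rule $\tau_P^*$ of cost $b$, with lottery probability $x_P$ and deadlines $d_1^P\le d_2^P\le\cdots$.*

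This is the continuous-time counterpart of the threshold structure found by Shirali et al. (2025). The number $x_P$ is the fraction of the population to treat before any warning arrives.

### 4.2 The cost of waiting for agreement

Suppose the planner knows only that $P$ lies in a set $\mathcal C$. The *unanimous rule* $\tau_{\mathcal C}$ is the deadline rule with parameters $\inf_{Q\in\mathcal C}x_Q$ and $\inf_{Q\in\mathcal C}d_k^Q$. With a shared lottery number, $\tau_{\mathcal C}\ge\tau_P^*$. The individuals it keeps waiting at time $t$ fail at the total rate
$$\mathrm{Wait}_{\mathcal C}(t)=\mathbb E_P\big[\lambda;\ \tau_P^*\le t<\tau_{\mathcal C}\wedge\zeta\big].$$
We bound this rate by a weighted total variation distance between histories.

**Definition 4.2 (Radius).** For $P\in\mathcal C\subseteq\mathcal P_2$, let
$$\delta_k(t)=\sup_{Q\in\mathcal C}|f_k^P(t)-f_k^Q(t)|,\qquad \Gamma_r(t)=\sum_{k\ge0}(k+1)\frac{(\gamma t)^k}{k!}\,\delta_{k+r}(t).$$
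The *radius* of $\mathcal C$ around $P$ is $\varepsilon=\Gamma_0(1)+\Gamma_1(1)+\int_0^1(\Gamma_1+\Gamma_2)\,dt$.

**Theorem 4.3 (Stability).** *For $0\le t<1$, we have $\mathrm{Wait}_{\mathcal C}(t)\le C\sqrt{\varepsilon/(1-t)}$. If $P\in\mathcal P_\infty$, then $\mathrm{Wait}_{\mathcal C}(t)\le C\varepsilon/(1-t)$.*

The theorem needs no margin or nondegeneracy condition. In particular, the shadow price of the budget need not be stable.

### 4.3 An algorithm that attains both rates

Let $Z=\exp((\ln N)^{2/3})$, $n=\lceil N/Z\rceil$, and $\nu=Z/\sqrt n=N^{-1/2+o(1)}$. A *checkpoint* is a power of two in $[T/N,T]$. Let $\pi_{i,k}(Q)$ be the probability under $Q$ that an untreated individual reaches step $i$ with $y^i=k$.

> **Algorithm 1: Unanimous allocation**
>
> Set aside $n$ controls, who are never treated. Give everyone else a uniform lottery number. At each step $j$:
>
> 1. Let $\mathcal C_j$ contain every $Q\in\mathcal P_q$ that passes two tests on the controls.
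>    - For all $i\le j$, the fraction that reached step $i$ is within $\nu$ of $L_Q(t_i)$.
>    - For all checkpoints $i\le j$ and all $k\le\ln N$, the fraction that reached step $i$ with $y^i=k$ is within $\nu\sqrt{\pi_{i,k}(Q)}$ of $\pi_{i,k}(Q)$.
> 2. Let $x_j$ and $d_{k,j}$ be the parameters of $\tau_{\mathcal C_j}$, or zero if $\mathcal C_j$ is empty.
> 3. An active non-control *qualifies* if her lottery number is below $x_j$, or if for some $k$ her $k$th positive observation came at a step $i\le j$ with $i/T<d_{k,j}$. Treat those who qualify while budget remains.

**Lemma 4.4.** *Condition on control records for which $P\in\mathcal C_j$ for all $j$. The expected utility of Algorithm 1 per individual is at least*
$$W_P^*-\frac1T\sum_{j<T}\mathrm{Wait}_{\mathcal C_j}(t_j)-C\Big(\frac1T+\frac1{\sqrt N}+\frac nN\Big).$$
*Moreover, $|\mathrm{OPT}(P)-W_P^*|\le C(1/T+1/\sqrt N)$.*

It remains to bound how fast the sets $\mathcal C_j$ shrink. This is a problem of extrapolating a Laplace transform away from the origin.

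**Lemma 4.5.** *Let $N$ be large, let $P\in\mathcal C_j$, and let $\varepsilon_j$ be the radius of $\mathcal C_j$ around $P$.*

*(a) With $\eta=\lceil T\nu^{1/8}\rceil/T$, we have $\varepsilon_j\le C\big(e^{-ct_j^2/\eta}+\nu^{ct_j}+\eta\big)$.*

*(b) If $q=\infty$, then for every checkpoint $i\le j$ and every integer $1\le m\le\min(i/2,\ln N)$,*
$$\varepsilon_j\le C^m\big(m^{-m}+\nu\,(T/i)^{m/2}\big).$$

## 5 The limits of learning from a live cohort

Our lower bounds focus on how many individuals to treat before they show any warning. Treating too many wastes budget, and making up a shortfall later costs time. Let $\lambda_0=\Lambda/2$. Call $P\in\mathcal P_2$ *urgent* if $x_P>0$ and $f_1^P(1)\ge\lambda_0e^{-a\lambda_0}/4$.

**Lemma 5.1.** *Let $P,Q$ be urgent with $|x_P-x_Q|\ge D$. Suppose the laws of one untreated record through step $j$ are within total variation distance $D/(2N)$. Then every policy has, under $P$ or under $Q$, regret at least*
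$$c\min(D^2,\,Dj/T)-C(1/T+1/\sqrt N).$$

We next show that the optimal lottery depends on arbitrarily high moments of the prior.

**Lemma 5.2.** *For every sufficiently large $m$, there are urgent priors $P,Q$ on $[0,\lambda_0]$ and a weight $w\in(0,1/2)$ such that $|x_P-x_Q|\ge(c/m)^m$ and*
$$L_{P-Q}(z)=2w\Big(\frac{1-e^{-\lambda_0z/m}}2\Big)^m.\tag{1}$$

These two lemmas give the lower bound for bounded hazards. Under a moment bound, we can also add a thin tail to each prior. The tails barely move the lotteries, but they hide the difference between the priors for much longer.

**Lemma 5.3.** *Let $q<\infty$. There are constants $\theta,D>0$ and a pair $P,Q$ from Lemma 5.2 with the following property. Let*
$$\Pi(z)=e^{-\theta/z}\qquad\text{or}\qquad\Pi(z)=\prod_i\frac{z-z_i}{z+z_i},$$
*where the product is finite, $z_i>0$, and $\sum_iz_i\le\theta$. Then there are urgent $P',Q'\in\mathcal P_q$ with $|x_{P'}-x_{Q'}|\ge D$ and $L_{P'-Q'}=\Pi L_{P-Q}/(1+\omega)$ for some $\omega\ge0$.*

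The first choice of $\Pi$ hides the difference until time $c/\ln N$, using priors that depend on neither $N$ nor $T$. For rational $\gamma$, the second choice hides it exactly for $c\sqrt T$ steps.

## 6 Discussion

Waiting for accurate predictions has a cost that remains even when the planner can spread the budget over time and adapt to everything observed. This cost falls very slowly with the size of the cohort. Within the model, a small study that follows individuals for the whole horizon can be more useful than a very large one that has just begun.

Our results have several limits. They are asymptotic and worst-case, and we have not optimized constants. Algorithm 1 optimizes over a set of priors, and we make no claim about its running time. We assume constant hazards, a known observation model, and fully effective treatments. Finally, our bounds do not match in two short-horizon regimes: irrational $\gamma$ with $T<\ln^2N$ in Theorem 3.1, and the regime where $1/T$ dominates in Theorem 3.2.

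## A Notational conventions

| Symbol | Meaning |
|---|---|
| $j$, $t_j$ | Step, and its normalized time $(j-1)/T$ |
| $\lambda$, $\zeta$, $s_k$ | Hazard, failure time, and $k$th signal time |
| $a$, $\lambda_0$, $\ell$ | $1+\gamma$, $\Lambda/2$, and $\sqrt{\frac12\ln N\ln\ln N}$ |
| $K,F,S$ | Probabilities of treatment, untreated failure, and untreated survival |
| $x_P$, $d_k^P$, $\rho_P$ | Optimal lottery, deadlines, and price |
| $\varepsilon$, $\nu$ | Radius of a set of priors, and tolerance of the tests |
| $\mathbb E[X;\mathcal E]$ | Expectation of $X$ times the indicator of $\mathcal E$ |

## B Related work

**Prediction for allocation.** Shirali et al. (2024), Perdomo (2024), and Fischer-Abaigar et al. (2025) compare better prediction with other ways to improve a static allocation. Shirali et al. (2025) introduced the dynamic model we use and solved it for a known prior.

The closest work on an unknown prior is AlHamidi et al. (2026). For $\gamma=1$, they show that $j$ steps identify exactly the moments of $p$ up to order $2j-1$. They use observationally equivalent pairs to prove a regret floor for choosing one allocation date from a fixed observation window. Our lower bounds also use pairs of priors, but they apply to policies that keep observing and allocating throughout the horizon. They also give rates in $N$ and $T$, with matching upper bounds.

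**Related problem settings.** Coey and Hung (2022) show that static empirical Bayes selection has regret quadratic in the error of the estimated prior, which gives the rate $1/N$ for parametric priors. Online allocation with i.i.d. requests admits regret $O(1/\sqrt N)$ per request (Balseiro et al., 2023), and Feng et al. (2026) study non-stationary requests with a historical sample. In our problem the future must be extrapolated from the beginning of the same trajectories.

**Extrapolation.** Extrapolating Poisson mixtures goes back to Good and Toulmin (1956). Orlitsky et al. (2016) showed that its range is logarithmic in the sample size. Polyanskiy and Wu (2019) determined the error exponents by complex analysis; see also Jana et al. (2020). The term $\nu^{ct}$ in Lemma 4.5 and the use of bounded analytic functions in Lemma 5.3 are analogues of their ideas. The scale $\sqrt T$ reflects the approximation of $x^T$ by polynomials of degree about $\sqrt T$ (Newman and Rivlin, 1976). These works concern estimation and approximation. Theorem 4.3 and Lemmas 5.1 and 5.2 provide the link to allocation, in both directions.

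**Other techniques.** Relaxing a shared budget to a priced problem for one individual follows Whittle (1988). Using the agreement of all consistent hypotheses comes from Cohn et al. (1994). Moment matching is a standard tool for lower bounds (Lepski et al., 1999). Proposition 3.3 is an application of empirical welfare maximization (Kitagawa and Tetenov, 2018).

## C Supplementary statements

### C.1 Statements about one individual

Fix $P\in\mathcal P_2$ and a *price* $\rho>0$, and let $G_\rho=\rho S-F$. Given $Y_t=k$ and $\zeta>t$, the posterior is proportional to $\lambda^ke^{-a\lambda t}dP$. Its mean is $\mu_k(t)=f_{k+1}(t)/f_k(t)$, and $\mu_k\le\mu_{k+1}$ by Cauchy–Schwarz.

Let $h_k(t)\in[-1,\rho]$ be the best conditional value of $G_\rho$ from this state, over rules that may stop only at later signal times. Put $v_k=\max(h_k,0)$ and $H_k=f_kh_k$. These functions are defined for $t>0$, and also at $t=0$ when $k\le1$.

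**Lemma C.1.** *There are $0\le d_0(\rho)\le d_1(\rho)\le\cdots<1$, continuous and non-increasing in $\rho$, such that:*

*(a) $H_k(t)=-\int_t^{d_k}f_{k+1}$ for $0<t\le d_k$. On $(d_k,1]$, we have $h_k>0$ and $h_k'\ge\mu_k$. Also $v_{k+1}\le v_k$.*

*(b) Every rule satisfies $G_\rho(\tau)\le v_0(0)-\mathbb E[v_{Y_\tau}(\tau);\tau<\zeta]$.*

*(c) Let $\tau_\rho$ be the deadline rule with no lottery and deadlines $d_k(\rho)$, $k\ge1$. It maximizes $G_\rho$ among rules with $\tau\ge s_1$, and $G_\rho(\tau_\rho)=H_0(0)$.*

*Proof.* Conditioning on the next signal or failure gives
$$H_k(t)=\rho f_k(1)-\int_t^1f_{k+1}(s)\big(1-\gamma v_{k+1}(s)\big)\,ds.\tag{2}$$
Since $f_k'=-af_{k+1}$, this is equivalent to
$$h_k'=\mu_k(1+ah_k-\gamma v_{k+1}),\qquad h_k(1)=\rho.\tag{3}$$

We first show $v_{k+1}\le v_k$. Force treatment at signal $\bar k$, so that $v_{\bar k}=0\le v_{\bar k-1}$, and use backward induction. Suppose $v_{k+2}\le v_{k+1}$. Then $h_{k+1}'\ge\mu_{k+1}(1+h_{k+1})>0$ wherever $h_{k+1}\ge0$, so $\{h_{k+1}>0\}$ is an interval ending at $1$. On this interval,
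$$(h_k-h_{k+1})'\le\mu_k(1+ah_k-\gamma h_{k+1})-\mu_k(1+h_{k+1})=a\mu_k(h_k-h_{k+1}).$$
The difference vanishes at $1$, so it is nonnegative on the interval. Hence $v_{k+1}\le v_k$. Forcing treatment changes $h_k$ by at most $(1+\rho)(\gamma/a)^{\bar k-k}$, so we may let $\bar k\to\infty$.

Now (3) gives $h_k'\ge\mu_k>0$ wherever $h_k\ge0$. Thus $h_k$ is negative before some $d_k\in[0,1)$ and positive after it, and $d_k\le d_{k+1}$. Since $v_{k+1}=0$ before $d_k$, (2) gives (a). The deadlines are continuous and non-increasing in $\rho$ because $h_k(t)$ is continuous and non-decreasing in $\rho$.

Consider the bounded process $X_t=v_{Y_t}(t)\mathbf 1\{\zeta>t\}-\mathbf 1\{\zeta\le t\}$. Its drift in state $(k,t)$ is
$$v_k'-\mu_k(1+v_k)+\gamma\mu_k(v_{k+1}-v_k).$$
This equals $0$ for $t>d_k$ and $-\mu_k$ for $t<d_k$, so $X$ is a supermartingale. Since $\mathbb EX_{\tau\wedge1}=G_\rho(\tau)+\mathbb E[v_{Y_\tau}(\tau);\tau<\zeta]$, optional stopping gives (b).

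For (c), replace $v_0$ by $h_0$ in $X$, which makes the drift zero before the first signal. Optional stopping gives $G_\rho(\tau)\le h_0(0)=H_0(0)$ whenever $\tau\ge s_1$. Equality holds for $\tau_\rho$, which spends no time in states of negative drift and stops only where $v_k=0$. ∎

**Lemma C.2.** *As a function of $\rho$, $H_0(0)$ has slope at least $e^{-a\Lambda}$ and a unique zero $\rho_P^0$. There are $\rho_P\in[\rho_P^0,e^{\Lambda/b}]$ and $x_P$ such that the deadline rule $\tau_P^*$ with lottery $x_P$ and deadlines $d_k^P=d_k(\rho_P)$ has cost $b$. We have $x_P>0$ exactly when $K(\tau_{\rho_P^0})<b$, and then $\rho_P=\rho_P^0$. At the price $\rho=\rho_P$, every rule of cost at most $b$ satisfies*
$$(1+\rho)\big(F(\tau)-F(\tau_P^*)\big)\ge v_0(0)-G_\rho(\tau)\ge0.\tag{4}$$

*Proof.* Rules with $\tau\ge s_1$ have $S\ge f_0(1)\ge e^{-a\Lambda}$, by Jensen's inequality, and $F\ge\int_0^1f_1>0$. Since $H_0(0)$ is the supremum of $\rho S-F$ over these rules, the first claim follows.

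Suppose a rule has cost $K\ge b$ and $G_\rho(\tau)\ge G_\rho(\infty)$. We have
$$G_\rho(\tau)-G_\rho(\infty)=K-(1+\rho)\Pr(\tau\le1<\zeta).\tag{5}$$
By Jensen's inequality, $\Pr(\tau\le1<\zeta)\ge\mathbb E[e^{-\lambda};\tau<\zeta]\ge Ke^{-\Lambda/K}$. Hence $\rho\le e^{\Lambda/b}$. In particular, the continuous function $K(\tau_\rho)$ is below $b$ for large $\rho$.

If $K(\tau_{\rho_P^0})\ge b$, take $x_P=0$ and the smallest $\rho_P\ge\rho_P^0$ that gives cost $b$. Otherwise take $\rho_P=\rho_P^0$ and
$$1-x_P=\frac{1-b}{1-K(\tau_{\rho_P})}.\tag{6}$$
In both cases $G_{\rho_P}(\tau_P^*)=v_0(0)$. By Lemma C.1(b), $\tau_P^*$ maximizes $G_{\rho_P}$, so $\rho_P\le e^{\Lambda/b}$. Finally, (4) follows from $G_\rho=\rho(1-K)-(1+\rho)F$. ∎

### C.2 Statements about perturbing the prior

Let $\Phi_P(\rho)=F_P(\tau_\rho^P)$. It is non-decreasing in $\rho$ and at least $f_1^P(1)$. By Lemma C.2, $F_P^*=(1-x_P)\Phi_P(\rho_P)$.

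We use two simple bounds on the radius. Since $(a\lambda t)^ke^{-a\lambda t}/k!\le1$ and $\gamma<a$, for $r\le2$ we have
$$\Gamma_r(t),\ \varepsilon\ \le\ C\sup_{Q\in\mathcal C}\int(1+\lambda^2)\,d|P-Q|\ \le\ C.\tag{7}$$
Also, $f_k^P(t)-f_k^Q(t)=(-1)^kL_{P-Q}^{(k)}(at)$. Suppose $\mathcal C\subseteq\mathcal P_\infty$ and $|L_{P-Q}|\le\beta$ on $\{|z|\le2a\}$ for all $Q\in\mathcal C$. Then Cauchy's estimate gives
$$|L_{P-Q}^{(k)}|\le k!\,a^{-k}\beta\ \text{ on }[0,a],\qquad\varepsilon\le C\beta.\tag{8}$$

**Lemma C.3.** *Let $\mathcal C$ have radius $\varepsilon$ around $P$. Let $Q,Q'\in\mathcal C$ and $0<\rho,\rho'\le2e^{\Lambda/b}$.*

*(a) $|F_P^*-F_Q^*|+|\rho_P^0-\rho_Q^0|\le C\varepsilon$.*

*(b) For the possibly empty intervals $I_k=[\inf_{Q\in\mathcal C}d_k^Q(\rho'),\,d_k^P(\rho))$,*
$$\sum_{k\ge1}\mathbb E_P[\lambda;\ s_k\in I_k,\ s_k<\zeta]\le C(\varepsilon+|\rho-\rho'|).$$

*(c) $|\Phi_P(\rho)-\Phi_Q(\rho')|\le C(\varepsilon+|\rho-\rho'|)$.*

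*(d) $(1-x_{Q'})\Phi_P(\rho_Q)\le F_P^*+C\varepsilon$.*

*Proof.* A history with $k$ signals has density $\gamma^kf_k(1)$ if the individual survives, and $\gamma^kf_{k+1}(s)$ if she fails at $s$. The ordered times of $i$ signals in $(t,s)$ have volume $(s-t)^i/i!$. Put $e_l=\rho'\delta_l(1)+|\rho-\rho'|f_l^P(1)$. Comparing each continuation rule under the two priors and taking suprema gives $|H_k^P(t;\rho)-H_k^Q(t;\rho')|\le\Delta_k(t)$, where
$$\Delta_k(t)=\sum_{i\ge0}\Big[\frac{(\gamma(1-t))^i}{i!}e_{k+i}+\int_t^1\frac{(\gamma(s-t))^i}{i!}\delta_{k+i+1}(s)\,ds\Big].\tag{9}$$
Note that $\Delta_k$ is non-increasing in $t$.

(a) The same densities show that changing $P$ to $Q$ changes each of $F,S,K$ by at most $\varepsilon$ for a fixed rule. An optimal rule for one prior becomes feasible for the other if we cancel it with probability $\min(1,\varepsilon/b)$. This proves the first bound. The second follows from the slope bound in Lemma C.2, since $\Delta_0(0)\le C\varepsilon$ when $\rho=\rho'$.

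(b) For $t$ in the interior of $I_k$, some $Q\in\mathcal C$ has $H_k^Q(t;\rho')>0$. Lemma C.1(a) then gives $\int_t^{d_k^P(\rho)}f_{k+1}^P\le\Delta_k(t)$. Since $\Delta_k$ is non-increasing,
$$\int_{I_k\cap[u,1]}f_{k+1}^P\le\Delta_k(u)\qquad\text{for all }u\in[0,1].\tag{10}$$
The $k$th summand in (b) equals $\gamma^k\int_{I_k}\frac{t^{k-1}}{(k-1)!}f_{k+1}^P(t)\,dt$. For $k=1$, it is at most $\gamma\Delta_1(0)$. For $k\ge2$, Fubini's theorem and (10) bound it by $\gamma^k\int_0^1\frac{u^{k-2}}{(k-2)!}\Delta_k(u)\,du$. In both cases, substituting (9) turns the bound into
$$\gamma\sum_{l\ge k-1}\Big[\frac{\gamma^l}{l!}e_{l+1}+\int_0^1\frac{(\gamma s)^l}{l!}\delta_{l+2}(s)\,ds\Big].$$
Summing over $k$ counts each $l$ exactly $l+1$ times. The total is at most $\gamma\rho'\Gamma_1(1)+C|\rho-\rho'|+\gamma\int_0^1\Gamma_2$.

(c) An individual who fails untreated under $\tau_{\rho'}^Q$ but not under $\tau_\rho^P$ has $s_k\in I_k$ and $s_k<\zeta\le1$ for some $k$. Given $\lambda$ and survival to $s_k$, such a failure has probability at most $\lambda$. By (b),
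$$\Phi_Q(\rho')\le F_P(\tau_{\rho'}^Q)+\varepsilon\le\Phi_P(\rho)+C(\varepsilon+|\rho-\rho'|).$$
The set $\{P,Q\}$ has radius at most $\varepsilon$ around $Q$ as well, which gives the reverse bound.

(d) If $x_Q=0$, then (c) gives $\Phi_P(\rho_Q)\le F_Q^*+C\varepsilon$. Otherwise (a) gives $\rho_Q=\rho_Q^0\le\rho_{Q'}+C\varepsilon$. By monotonicity and (c),
$$(1-x_{Q'})\Phi_P(\rho_Q)\le(1-x_{Q'})\Phi_{Q'}(\rho_{Q'})+C\varepsilon=F_{Q'}^*+C\varepsilon.$$
In both cases (a) completes the proof. ∎

Taking $Q=P$ in (d), and then exchanging the two priors, shows that any pair of radius $\varepsilon$ satisfies
$$|x_P-x_Q|\le C\varepsilon/\min\big(f_1^P(1),f_1^Q(1)\big).\tag{11}$$

### C.3 Other statements

**Lemma C.4 (From policies to rules).** *Given a policy $\mathsf A$, choose an individual uniformly at random. Let $\tau=j/T$ if the policy would treat her at step $j$ were she never to fail, and let $\tau=\infty$ if it would never treat her. Then $\tau$ is a rule with $K(\tau)\le b$, and*
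$$U(\mathsf A,P)\le W_P^*-\big(F(\tau)-F_P^*\big)+\Lambda/T.$$

*Proof.* Take as the seed her index, the policy's randomness, and the records that all others would have if untreated. This seed is independent of her own process, and $\tau$ is a stopping time. She is treated exactly when $\zeta>\tau-1/T$, so $K(\tau)\le b$. Given $\lambda$ and $\tau$, the density of $\zeta$ is at most $\lambda$. Hence
$$U(\mathsf A,P)=\Pr(\tau-1/T<\zeta\le t_T)\le\Pr(\tau<\zeta\le1)+\Lambda/T.\qquad∎$$

**Lemma C.5 (Interpolation).** *Let $\psi$ be analytic on $\Re z>0$ with $|\psi|\le M$. Let $\xi>0$, and suppose $|\psi(z_i)|\le\alpha$ at $z_i=(m+i)\xi$ for $i=1,\dots,m$. Then*
$$|\psi(z)|\le M\prod_{i=1}^m\Big|\frac{z-z_i}{z+z_i}\Big|+2\cdot44^m\alpha.$$

*Proof.* Let $\Pi(z)=\prod_i(z-z_i)/(z+z_i)$, and let $\Pi_i$ omit the $i$th factor. Then
$$|\Pi_i(z_i)|\ge\frac{(i-1)!\,(m-i)!}{(4m)^{m-1}}\ge(8e)^{-m}.$$
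So $R=\sum_i\psi(z_i)\Pi_i/\Pi_i(z_i)$ agrees with $\psi$ at the nodes, and $|R|\le m(8e)^m\alpha\le44^m\alpha$. The function $(\psi-R)/\Pi$ is analytic, and $|\Pi|\to1$ at the imaginary axis and at infinity. The maximum principle gives $|\psi-R|\le(M+44^m\alpha)|\Pi|$. ∎

**Lemma C.6 (Early records).** *Let $t=j/T$ and $\Sigma_t=\{z:0<|z|\le2at,\ \Re z\ge|z|/(8a)\}$. For $P,Q\in\mathcal P_2$, the laws of an untreated record through step $j$ are within total variation distance $C\sup_{\Sigma_t}|L_{P-Q}'|$.*

*Proof.* Write $L=L_{P-Q}$. Since $L(0)=0$, we have $\sup_{\Sigma_t}|L|\le2a\sup_{\Sigma_t}|L'|$. For the two records with $\zeta\le1/T$, the differences in probability are combinations of $L(1/T)$, $L(\gamma/T)$, and $L(a/T)$, and so obey the bound.

For the other records, reveal $\zeta\wedge t$ and all signal times up to the end of its period. With $u=\lceil sT\rceil/T$, their $L^1$ distance is at most
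$$\sum_k\frac{(\gamma t)^k}{k!}|L^{(k)}(at)|+\int_{1/T}^t\sum_k\frac{(\gamma u)^k}{k!}|L^{(k+1)}(s+\gamma u)|\,ds.$$
For $1/T\le s\le t$, we have $s\le u\le\min(2s,t)$. The disc with center $s+\gamma u$ and radius $\gamma u+s/2$ therefore lies in $\Sigma_t$. Cauchy's estimate on these discs, with $s=t$ for the first sum, bounds both sums by geometric series of ratio $\gamma/(\gamma+1/4)$. ∎

## D Missing proofs

**Proof of Theorem 4.1.** This follows from Lemmas C.1 and C.2. ∎

**Proof of Theorem 4.3.** Let $\bar\rho=\sup_{Q\in\mathcal C}\rho_Q$. Let $\bar\tau$ be the deadline rule with lottery $\inf_Qx_Q$ and deadlines $d_k^P(\bar\rho)$. Then $\bar\tau\ge\tau_P^*$, and Lemma C.3(c,d) gives
$$\Pr(\tau_P^*<\zeta\le\bar\tau\wedge1)=F(\bar\tau)-F_P^*\le C\varepsilon.\tag{12}$$
The event in the definition of $\mathrm{Wait}_{\mathcal C}(t)$ is contained in the union of
$$\mathcal E_1=\{\bar\tau\le t<\tau_{\mathcal C}\wedge\zeta\},\qquad\mathcal E_2=\{\tau_P^*\le t<\bar\tau\wedge\zeta\}.$$
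Since $d_k^Q\ge d_k^Q(\bar\rho)$, on $\mathcal E_1$ some $s_k<\zeta$ lies in the interval $I_k$ of Lemma C.3(b) with $\rho=\rho'=\bar\rho$. So $\mathbb E[\lambda;\mathcal E_1]\le C\varepsilon$.

Given $\lambda$ and $\mathcal E_2$, the individual fails before both her next signal and time $1$ with probability
$$\frac{1-e^{-a\lambda(1-t)}}a\ge\frac{(1-t)\lambda}{1+a\lambda}.$$
She then belongs to the event in (12). Hence $\mathbb E[\lambda/(1+a\lambda);\mathcal E_2]\le C\varepsilon/(1-t)$, which proves the claim for bounded hazards. In general, Cauchy–Schwarz gives
$$\mathbb E[\lambda;\mathcal E_2]^2\le\mathbb E[\lambda(1+a\lambda)]\cdot C\varepsilon/(1-t),$$
and $\varepsilon\le C\sqrt\varepsilon$ by (7). ∎

**Proof of Lemma 4.4.** If the $k$th positive observation comes at step $i$, then $s_k\le i/T$. So anyone who qualifies has $\tau_P^*\le1$ and $\zeta>\tau_P^*-1/T$. These events are independent across individuals and have probability at most $b+\Lambda/T$. The expected number turned away for lack of budget is therefore at most $N\Lambda/T+\sqrt N+1$. Leaving the controls untreated loses at most $n$.

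A non-control has $\tau_P^*<\zeta\le1$ with probability $W_P^*$. On this event, let $j$ be the period that contains $\zeta$. We discard three cases.

1. We have $j=T$. This has probability at most $\Lambda/T$.
2. Two of the points $\zeta,s_1,s_2,\dots$ share one of the $T$ periods. This has probability at most $a^2\Lambda^2/T$.
3. Some $s_k<\zeta$ lies in $[d_{k,j}-1/T,\,d_{k,j})$. Given $\lambda$, the density of $s_k$ on $\{s_k<\zeta\}$ is at most $\gamma\lambda(\gamma/a)^{k-1}$. A subsequent failure in period $j$ has probability at most $\lambda/T$. Summing over $k$ and $j$ gives at most $C/T$.

Outside these cases, $\tau_P^*\le t_j$, and she qualifies by step $j$ unless $\tau_{\mathcal C_j}>t_j$. The remaining event has probability at most $\mathrm{Wait}_{\mathcal C_j}(t_j)/T$ for each $j$. This proves the first claim.

The same argument with no controls and $\mathcal C_j=\{P\}$ bounds $\mathrm{OPT}(P)$ from below. Lemma C.4 bounds it from above. ∎

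**Proof of Lemma 4.5.** Let $Q\in\mathcal C_j$, $\sigma=P-Q$, and $L=L_\sigma$. All bounds below are uniform in $Q$.

(a) Write $t=t_j$. By (7), we may assume $t\ge4\eta$. The first test gives $|L|\le2\nu$ at all multiples of $\eta$ up to $t$. On the right half-plane, $|L(z)-zL'(0)|\le\Lambda^2|z|^2$. Taking $z=\eta$ gives $|L'(0)|\le C\eta$. Therefore
$$\psi(z)=\frac{L(z)}{z(z+\eta)}$$
is bounded by $C$ on the half-plane, and by $\nu^{3/4}$ at the positive multiples of $\eta$ up to $t$.

Fix $s\in[4\eta,1]$, and put
$$u=\min(s,t),\qquad m=\min\big(\lfloor u/(2\eta)\rfloor,\ \lfloor\tfrac18\ln(1/\nu)\rfloor\big).$$
Let $\xi$ be the largest multiple of $\eta$ with $2m\xi\le u$. The nodes of Lemma C.5 lie in $[u/4,u]$, and $44^m\le\nu^{-1/2}$. On the disc $|z-as|\le(\gamma+\frac12)s$, we have $\Re z\ge s/2$ and $|z|\le2as$. There,
$$\Big|\frac{z-z_i}{z+z_i}\Big|^2=1-\frac{4z_i\Re z}{|z+z_i|^2}\le1-\frac{cu}s.$$
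So $|L|\le Cs^2(e^{-cmu/s}+\nu^{1/4})$ on the disc. Cauchy's estimate gives
$$\Gamma_r(s)\le C(e^{-cmu/s}+\nu^{1/4}),\qquad r\le2.$$
For $s\le t$, this is at most $C(e^{-cs/\eta}+\nu^c)$. For $s\ge t$, it is at most $C(e^{-ct^2/\eta}+\nu^{ct})$. Integrating, and using (7) on $[0,4\eta]$, proves (a).

(b) Let $t=i/T$, $z_0=(ai-1)/T$, and $u=T(e^{\gamma\lambda/T}-1)\in[0,e^{\gamma\Lambda}]$. Then
$$\pi_{i,k}(Q)=\binom ikT^{-k}\int u^ke^{-z_0\lambda}\,dQ.$$
For $k\le m$, we have $\binom ikT^{-k}\ge(t/m)^k$. Both priors pass the second test, so
$$\Big|\int u^ke^{-z_0\lambda}\,d\sigma\Big|\le2\nu\,(Cm/t)^{k/2}.$$
For $|z|\le2a$, write $e^{-z\lambda}=e^{-z_0\lambda}(1+u/T)^{(z_0-z)T/\gamma}$. As a function of complex $u$, the last factor is analytic and bounded by $C^m$ on $|u|\le m$, because $m\le T/2$. Its $k$th Taylor coefficient is thus at most $C^mm^{-k}$.

The terms with $k\le m$ contribute at most $C^m\nu t^{-m/2}$ to $L(z)$. If $m\ge2e^{\gamma\Lambda}$, the remaining terms contribute at most $(C/m)^m$, and (8) completes the proof. For smaller $m$, the claim follows from (7). ∎

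**Proof of the upper bounds in Theorems 3.1 and 3.2.** An empirical distribution function of $n$ samples has uniform error above $\nu$ with probability at most $2e^{-2n\nu^2}$ (Massart, 1990). So $P$ fails the first test with probability at most $2e^{-2Z^2}$. By Chebyshev's inequality, it fails each of the $O(\ln^2N)$ comparisons in the second test with probability at most $Z^{-2}$. By Lemma 4.4, the regret is at most $C/T+C/Z$ plus a bound on
$$\frac1T\sum_{j<T}\mathrm{Wait}_{\mathcal C_j}(t_j)\tag{13}$$
that holds whenever $P$ passes all tests. The term $1/Z$ is negligible in both theorems.

For $q<\infty$, Theorem 4.3 and Lemma 4.5(a) bound (13) by
$$\frac CT\sum_{j<T}\frac{e^{-ct_j^2/\eta}+N^{-ct_j}+\sqrt\eta}{\sqrt{1-t_j}}\le C\Big(\sqrt\eta+\frac1{\ln N}\Big).$$
Since $\eta\le1/T+\nu^{1/8}$, this gives the upper bound in Theorem 3.1.

For $q=\infty$, fix a small $\alpha>0$. Group the steps $j\ge2$ by the largest power of two $i\le j$, and write $i/T=e^{-s}$. A group has weight at most $e^{-s}$ in (13). Since $\mathrm{Wait}\le\Lambda$, the first step and the groups with $s>2\ell$ contribute at most $C/T+Ce^{-2\ell}$.

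In each of the $O(\ell)$ other groups, $i$ is a checkpoint. Put
$$s'=\max(s,\ell/10),\qquad m_*=\lfloor(1-\alpha)\ln N/s'\rfloor,\qquad m=\min(m_*,i/2).$$
Then $C^m\nu e^{sm/2}\le N^{-\alpha/2+o(1)}$. Also $\ln m_*=(\frac12+o(1))\ln\ln N$, so $m_*\ln(m_*/C)=(1-\alpha+o(1))\ell^2/s'$. If $m=i/2\ge j/4$, then $(C/m)^m=O(e^{-j})$. For large $N$, Lemma 4.5(b) therefore gives
$$\varepsilon_j\le Ce^{-j}+e^{-(1-2\alpha)\ell^2/s'}.$$
For $t_j\le1/2$, use the linear bound in Theorem 4.3. Since $s+\ell^2/s'\ge2\ell$, these steps contribute at most $C/T+C\ell e^{-2(1-2\alpha)\ell}$. For $t_j>1/2$, we have $s'=\ell/10$, and the square-root bound gives at most $C/T+Ce^{-5(1-2\alpha)\ell}$. Since $\alpha$ was arbitrary and $2\ell=\sqrt{2\ln N\ln\ln N}$, the upper bound in Theorem 3.2 follows. ∎

**Proof of Lemma 5.1.** Fix an urgent prior $P$ and let $\rho=\rho_P$, so that $h_0(0)=0$. Let $\tau$ have cost at most $b$, and put $r=F(\tau)-F_P^*$. Let $\tau^0$ be the value of $\tau$ on the path with no signals, which is a function of the seed. We claim that for $0<t\le1$,
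$$|\Pr(\tau^0\le t)-x_P|\le C(\sqrt r+r/t).\tag{14}$$

Lemma C.1(a) gives $h_0'\ge\mu_0\ge f_1(1)\ge c$, so $H_0(s)\ge cs$. By (4) and Lemma C.1(b),
$$Cr\ge-G_\rho(\tau)\ge\mathbb E[H_0(\tau^0);\tau^0\le1]\ge c\,\mathbb E[\tau^0;\tau^0\le1].\tag{15}$$
Thus $\Pr(t<\tau^0\le1)\le Cr/t$. It remains to compare $x=\Pr(\tau^0\le1)$ with $x_P$.

Let $\tau'$ be $\tau$ with its seed conditioned on $\tau^0=\infty$, or $\tau'=\infty$ if $x=1$. Then $\tau'\ge s_1$. If $\tau^0\le1$, an untreated failure requires a signal or a failure by time $\tau^0$. Given the seed, this has probability at most $a\Lambda\tau^0$. Moreover, every rule has $G_\rho\le0$. So (15) gives
$$|F(\tau)-(1-x)F(\tau')|\le Cr,\qquad(1-x)|G_\rho(\tau')|\le Cr.$$
For $|u|\le1/2$, let $\rho'=(1+u)\rho$, so that $G_{\rho'}=(1+u)G_\rho+uF$. By Lemma C.1(c),
$$(1+u)G_\rho(\tau')+uF(\tau')\le G_{\rho'}(\tau_{\rho'})\le u\,\Phi_P(\rho').$$
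Lemma C.3(c) now gives $(1-x)\,u\,(F(\tau')-\Phi_P(\rho))\le C(u^2+r)$. Take $u=\pm\sqrt r/2$, or let $u\to0$ from either side if $r=0$. We obtain
$$|x-x_P|\,\Phi_P(\rho)=|(1-x)\Phi_P(\rho)-F_P^*|\le C\sqrt r.$$
Since $\Phi_P(\rho)\ge f_1(1)\ge c$, this proves (14).

Now apply Lemma C.4 to a policy under $P$ and under $Q$, and let $t=j/T$. The event $\{\tau^0\le t\}$ depends only on the chosen index, the policy's randomness, and the other untreated records through step $j$. Its probabilities under the two priors differ by at most $D/2$. So the left side of (14) is at least $D/4$ for one of the priors, and for that prior $r\ge c\min(D^2,Dt)$. Lemmas C.4 and 4.4 convert this into the stated regret. ∎

**Proof of Lemma 5.2.** Let $w=C_0^{-m}$, where $C_0$ is a large constant chosen below. Both priors place mass $1-w$ at $\lambda_0$. In addition, $P$ places mass $w2^{1-m}\binom mi$ at $i\lambda_0/m$ for each even $i\le m$, and $Q$ does so for each odd $i\le m$. This gives (1). Write $\sigma=P-Q$, and define
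$$\beta=\sup_{|z|\le2a}|L_\sigma(z)|,\qquad\kappa=e^{\lambda_0}\big(\lambda_0L_\sigma(1)+L_\sigma'(1)\big).$$
By (1), $\beta\le w(C/m)^m$. Both terms of $\kappa$ are positive, so $\kappa\ge w(c/m)^m$. Choose $C_0$ so that $w\beta/\kappa\to0$ as $m\to\infty$. Note also that $c\lambda_0^k\le f_k(t)\le\lambda_0^k$ under both priors.

*Step 1: Both priors are urgent and have early deadlines.* Consider either prior at its price $\rho=\rho^0$. Never treating has value at most zero, so $1+\rho\le e^{\lambda_0}$. Given the hazard $\lambda$, every rule has $F\ge(e^\lambda-1)S$. For $\tau_\rho$, this gives $\rho S=F\ge(e^{\lambda_0}-1)(S-w)$. Since $S\ge c$, we conclude that $1+\rho=e^{\lambda_0}+O(w)$.

Never treating also shows that $h_k(t)\ge(1+\rho)e^{-\lambda_0(1-t)}-1$. Hence all deadlines are at most $\bar d=Cw$, and $K(\tau_\rho)\le\gamma\lambda_0\bar d<b$. So both priors are urgent. By (8) and Lemma C.3(a), $|\rho_P-\rho_Q|\le C\beta$.

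*Step 2: The first deadlines differ.* Let $k\in\{0,1\}$. By Lemma C.1(c) for the prior proportional to $\lambda^kdP$, the value $H_k(0)$ is attained by a rule that stops only at signals before $\bar d$. By (5), it is the supremum over such rules of
$$\int\lambda^k\big((1+\rho)e^{-\lambda}-1\big)dP+\sum_{l\ge1}\gamma^l\int_0^{\bar d}V_l(t)\int\lambda^{k+l}\big(e^{-at\lambda}-(1+\rho)e^{-(1+\gamma t)\lambda}\big)dP\,dt.\tag{16}$$
Here $V_l(t)\in[0,t^{l-1}/(l-1)!]$ is the volume of earlier signal times for which the rule stops at an $l$th further signal at time $t$. It depends only on the rule.

By (8), replacing $(P,\rho_P)$ with $(Q,\rho_Q)$ changes the sum in (16) by at most
$$C\beta\sum_{l\ge1}\frac{(\gamma\bar d)^l}{l!}\big((l+1)!+\lambda_0^{k+l}\big)\le Cw\beta,$$
uniformly over these rules. Since $\int\lambda^kd\sigma=0$,
$$H_k^P(0)-H_k^Q(0)=e^{\lambda_0}\int\lambda^ke^{-\lambda}d\sigma+(\rho_P-\rho_Q)\lambda_0^ke^{-\lambda_0}+O(w\beta).$$
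The left side vanishes for $k=0$. Eliminating $\rho_P-\rho_Q$ gives
$$H_1^P(0)-H_1^Q(0)=-\kappa+O(w\beta).$$
Under both priors $v_1(0)\le v_0(0)=0$. So Lemma C.1(a) gives $H_1(0)=-\int_0^{d_1}f_2$, also when $d_1=0$. Since $|f_2^P-f_2^Q|\le2\beta$, it follows that $\int_{d_1^Q}^{d_1^P}f_2^P=\kappa+O(w\beta)$. Hence $d_1^P-d_1^Q\ge c\kappa$.

*Step 3: The other deadlines cannot compensate.* Use (8) and $f_l(1)\le l!\,a^{-l}$ in (9) to get
$$\Delta_k(0)\le C\beta\sum_{i\ge0}\frac{\gamma^i(k+i+1)!}{i!\,a^{k+i}}=Ca^2\beta\,(k+1)!.$$
Applying (10) in both directions gives $\lambda_0^{k}|d_k^P-d_k^Q|\le C\beta(k+1)!$. On $[0,\bar d]$, the density of $s_k$ is at most $(\gamma\lambda_0)^k\bar d^{\,k-1}/(k-1)!$. So the probability that some $s_k$ with $k\ge2$ falls between its two deadlines is at most
$$C\beta\sum_{k\ge2}k(k+1)\gamma^k\bar d^{\,k-1}\le Cw\beta.$$

We now pass from $K_Q(\tau_{\rho_Q}^Q)$ to $K_P(\tau_{\rho_P}^P)$ in three moves.

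1. Changing the prior changes the cost by $O(w\beta)$, as in (16).
2. Changing the deadlines with $k\ge2$ changes the cost by $O(w\beta)$.
3. Raising the first deadline increases the cost by at least $\Pr(d_1^Q\le s_1<d_1^P,\ s_2\wedge\zeta>1)=\gamma f_1^P(1)(d_1^P-d_1^Q)\ge c\kappa$.

So the two costs differ by at least $c\kappa$. By (6), $|x_P-x_Q|\ge c\kappa\ge(c/m)^m$. ∎

**Proof of Lemma 5.3.** Fix $m\ge2q+4$ large enough for Lemma 5.2. Let $L=L_{P-Q}$ and $\Psi=(\Pi-1)L$, and take $\theta\le1$. On the right half-plane, $|\Pi(z)-1|\le2\theta/|z|$ and $|L(z)|\le C\min(1,|z|^m)$. So $|\Psi(z)|\le C\theta/(1+|z|)$.

We use the Paley–Wiener theorem (Rudin, 1987, Theorem 19.2): an analytic function on the right half-plane with uniformly bounded $L^2$ norms on vertical lines is the Laplace transform of a function in $L^2(0,\infty)$. Let $\varphi$ be this function for $\Psi$. It is real because $\Psi$ is real on the positive axis, and its Fourier transform is $\Psi(\mathrm iy)$.

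For $y\ne0$, $\Pi(\mathrm iy)$ has modulus one. For $1\le r\le q+1$, the $r$th derivative of its phase is at most $C\theta|y|^{-r-1}$ in absolute value. For the product, this follows by summing over factors, whose phases have derivatives $-2z_i/(y^2+z_i^2)$. Hence, for $0\le r\le q+1$,
$$|\partial_y^r(\Pi(\mathrm iy)-1)|\le C\theta\max(|y|^{-2r-1},|y|^{-1}),\qquad|\partial_y^rL(\mathrm iy)|\le C\min(1,|y|^{m-r}).$$
By the product rule, $\Psi(\mathrm iy)$ and its first $q+1$ derivatives tend to zero at $y=0$ and are bounded by $C\theta/(1+|y|)$. Plancherel's theorem gives $\int(1+\lambda)^{2q+2}\varphi^2\le C\theta^2$. By Cauchy–Schwarz,
$$\int(1+\lambda)^q|\varphi|\,d\lambda\le C\theta.$$
In particular $\varphi$ is integrable, and $\int\varphi=\Psi(0)=0$.

Let $\varphi^+$ and $\varphi^-$ be the positive and negative parts of $\varphi$, with common mass $\omega$. Define
$$P'=\frac{P+\varphi^+d\lambda}{1+\omega},\qquad Q'=\frac{Q+\varphi^-d\lambda}{1+\omega}.$$
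Then $L_{P'-Q'}=\Pi L/(1+\omega)$. Both $q$th moments are at most $(\Lambda/2)^q+C\theta$. By (7) and (11), the lotteries move by at most $C\theta$. For a small enough constant $\theta$, both priors are urgent and lie in $\mathcal P_q$, and we may take $D=|x_P-x_Q|/2$. ∎

**Proof of the lower bound in Theorem 3.2.** The bound is trivial if $T<e^\ell$. Otherwise let $j=\lfloor Te^{-\ell}\rfloor$, so that $t=j/T\in[e^{-\ell}/2,e^{-\ell}]$. Apply Lemma 5.2 with $m=\lceil\ln N/\ell\rceil+4$. The lotteries differ by at least
$$D=(c/m)^m=e^{-(1+o(1))\ell}.$$
By (1), $|L_{P-Q}'|\le t^{m-1}\le e^{-3\ell}/N$ on $\Sigma_t$ for large $N$. By Lemma C.6, the records through step $j$ are within distance $D/(2N)$. Lemma 5.1 gives regret at least $e^{-(2+o(1))\ell}-C/T$. ∎

**Proof of the lower bound in Theorem 3.1.** First apply Lemma 5.3 with $\Pi(z)=e^{-\theta/z}$. On $\Sigma_t$, we have $\Re(1/z)\ge1/(16a^2t)$. Since $|L_{P-Q}(z)|\le C|z|^2$, it follows that
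$$\sup_{\Sigma_t}|L_{P'-Q'}'|\le Ce^{-\theta/(16a^2t)}.$$
For $t=j/T$ with $j=\lfloor\theta T/(32a^2\ln N)\rfloor$, this is at most $C/N^2$. Lemmas C.6 and 5.1 give
$$\mathcal R_q(N,T)\ge\frac c{\ln N}-\frac CT-\frac C{\sqrt N}.\tag{17}$$
If $j=0$, this holds trivially. For large $N$ and $T\ge\ln^2N$, (17) proves the claim.

Now let $\gamma$ be rational with denominator $g$. The probability of any record through step $j$ is a linear combination of values of the Laplace transform at the points $i/(gT)$ with $0\le i\le agj$. Let $z_i$ be the nonzero points among these. Their sum is at most $a^2gj^2/T$, which is at most $\theta$ for $j=\lfloor c\sqrt T\rfloor$. With the corresponding product $\Pi$, the priors of Lemma 5.3 induce identical laws of records through step $j$. Lemma 5.1 gives
$$\mathcal R_q(N,T)\ge\frac c{\sqrt T}-\frac CT-\frac C{\sqrt N}.$$
Averaging this with (17) proves the claim for large $N$ and $T$. ∎

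**Proof of Proposition 3.3.** Let $\bar k=\lceil a\ln n\rceil$. Consider the treatment criteria in step 3 of Algorithm 1, with parameters that do not depend on $j$ and with $d_k=0$ for $k>\bar k$. Let $K$ and $W$ be the probabilities that such a criterion treats an individual and averts a failure, respectively. We have $\Pr(s_{\bar k}<\zeta)\le(\gamma/a)^{\bar k}\le1/n$. So by the proof of Lemma 4.4, some criterion has $K\le b+\Lambda/T$ and $W\ge W_P^*-C/T-1/n$.

Give each earlier record a simulated lottery number. Being untreated is an orthant condition on this number and the steps of the first $\bar k$ positive observations. Averting a failure means being treated and having a record that ends in failure. Both families of events have VC dimension at most $\bar k+1$. For a family of VC dimension $d$, the expected uniform error of $n$-sample frequencies is $O(\sqrt{d/n})$ (Devroye and Lugosi, 2001). Hence the empirical values $\hat K,\hat W$ have uniform error $\alpha$ with $\mathbb E\alpha\le C\sqrt{\ln n/n}$.

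Choose a criterion that maximizes $\hat W\min(1,b/\hat K)$. Apply it to each individual independently with probability $\min(1,b/\hat K)$, while budget remains. Ignoring the budget, its cost is at most $b+\alpha$ and its utility is at least $W_P^*-C(\alpha+1/T+1/n)$. Enforcing the budget loses at most $\alpha+2/\sqrt N$ per individual. Lemma 4.4 completes the proof. ∎
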